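# A Chord Proof that Finite-Horizon Budgeted MDPs have Piecewise-Linear, Concave Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the structure theorem of Boutilier and Lu for *budgeted MDPs (BMDPs)*. With finitely many states and actions, a finite horizon, and one budget to be met in expectation, optimal value is a non-decreasing, concave and piecewise-linear function of the budget. Our first contribution is a self-contained proof of a few lines. A chord of a concave function lies above the function outside its own span. A chord drawn between two consecutive spends of deterministic policies therefore bounds every deterministic policy, and so every policy. No induction on the horizon, convex hull or linear program is needed. Our second contribution is a short derivation, in the same setting, of the correctness of Boutilier and Lu's dynamic program and greedy allocation method.

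## 1 INTRODUCTION

A constrained Markov decision process (MDP) asks for the best policy whose expected spend stays within a given budget [2]. Boutilier and Lu [5] let the budget vary, and study the optimal *value function (VF)* $V^t(i,b)$ at state $i$ with $t$ stages to go and budget $b$. Their main structural result [5, Thm. 4] says that, for a finite MDP and finite $t$, this function is monotone and *piecewise linear and concave (PWLC)* in $b$. They reach it by induction: a greedy method yields optimal Q-functions, and a convex hull of these yields the VF.

Our first contribution is a direct proof, contained entirely in Observation 1 and Theorem 2. The proofs we know first *describe* the optimal tradeoff, by a recursion, a polytope or a convex hull, and then read off its shape. No such description is needed. A coin toss shows that the VF is concave, and concavity then forces it to be linear across any interval in which no deterministic policy's spend falls. The coin toss also gives the infinite-horizon concavity result [5, Thm. 5].

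Our second contribution is to recover the finite-horizon algorithms of [5] as consequences. Since the shape of the VF is known beforehand, only a single backup has to be checked. We claim novelty for the proof of the structure theorem, not for the statements or for the standard tools credited below.

## 2 MDPS FOR BUDGET ALLOCATION

We recall the setting of [5] and then review the existing routes to the theorem.

### 2.1 A WEAKLY COUPLED FORMULATION

A single user is modeled by an MDP with finite state set $S$ and finite action set $A$. Action $a$ at state $i$ earns reward $r_i^a$, costs $c_i^a\ge 0$, and leads to $j$ with probability $p_{ij}^a$. Ending at $i$ earns $u_i$. As in [5], every state has an action of cost zero.

The *joint MDP* consists of $M$ such users with independent transitions. Their rewards and costs add, and their total expected spend may not exceed a global budget $B$. This is their only link, so the joint MDP is *weakly coupled* [14].

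### 2.2 RELATED WORK

**Dynamic Programming.** The argument of [5] depends on the optimality of a sorted merge of linear segments [5, Thm. 3], whose formal proof is deferred to an extended version. Barrett and Narayanan [4] had earlier backed up convex hulls in multi-objective MDPs. Later work gives Bellman equations for continuous-state BMDPs [6] and for sets of vector values [9]. Our proof of the structure theorem uses no Bellman equation.

**Constrained MDPs.** A second route identifies policies with their state-action frequencies, shows that these fill a polytope, and projects that polytope to the plane [2]. Mifrani and Noll [15] work out the correspondence for finite horizons, and Luo and Pappas [12] use such a projection for average costs. This route needs both directions of the correspondence, as well as the theory of polytopes.

**Mixed Policies.** The shortest earlier argument we know, and the closest to ours, is folklore built on the equivalence of mixed and behavioral strategies due to Kuhn [11] and Aumann [3]. Main and Randour [13] give a general treatment of the resulting payoff sets. The argument has three steps:

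1. A lottery over policies is a policy.
2. Every policy is a lottery over deterministic policies.
3. The achievable spend-value pairs thus form the convex hull of a finite set. By the Minkowski–Weyl theorem [17, Thm. 19.1] this hull is a polygon, and the VF is read off its upper boundary.

We keep steps 1 and 2, obtaining the latter by drawing all random numbers in advance, as in [3, 7, 13]. We eliminate step 3, the only one that requires a theorem of convex geometry. To carry it out by hand, one must select the vertices, order the edges, and check both their slopes and that all other points lie beneath them. Our proof never identifies a vertex, and does not even need an optimal policy to exist. The saving over this route is smaller than over the other two, but it leaves nothing to be quoted. The property of chords that we use is classical, though we have not seen it applied to this theorem.

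## 3 BUDGETED MDPS

We define the VF, make one observation about deterministic policies, and prove the theorem.

### 3.1 THE BUDGETED MDP MODEL

Fix an initial state $s_0=i$ and a horizon $t$. A *policy* $\pi$ draws a random *seed* $\omega$, independent of the randomness driving the transitions. It chooses action $a_k$ as a measurable function of $\omega$ and the states $s_0,\dots,s_k$. It is *deterministic* if it ignores $\omega$.

This definition covers randomization at every stage: let $\omega$ list one random number per stage. It also covers policies that remember past actions or pass budgets forward, since these are functions of the seed and the states.

The *value* and *spend* of $\pi$ are

$$v(\pi)=\mathbb E\Big[\sum_{k<t}\gamma^k r_{s_k}^{a_k}+\gamma^t u_{s_t}\Big],\qquad c(\pi)=\mathbb E\Big[\sum_{k<t}\delta^k c_{s_k}^{a_k}\Big],$$

where $0\le\gamma\le 1$ and $0<\delta\le 1$. For $t=\infty$ we require $\gamma<1$ and drop the terminal term. The optimal VF is

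$$V^t(i,b)=\sup\{v(\pi): c(\pi)\le b\},\qquad b\ge 0. \tag{1}$$

It is finite, because values are bounded and some deterministic policy spends nothing. We write $V(b)$ when $i$ and $t$ are fixed.

The discounted and undiscounted constraints of [5] are the cases $\delta=\gamma$ and $\delta=1$. (Excluding $\delta=0$ loses nothing. If $\gamma=0$, all actions after the first may as well be free, so $V$ does not depend on $\delta$.)

### 3.2 DETERMINISTIC POLICIES

Let $t$ be finite. There are finitely many histories, and hence finitely many deterministic policies. Freezing the seed of any policy $\pi$ gives a deterministic policy $\pi_\omega$, and conditioning on the seed gives

$$v(\pi)=\mathbb E\,v(\pi_\omega),\qquad c(\pi)=\mathbb E\,c(\pi_\omega). \tag{2}$$

**Observation 1.** *Let $t$ be finite and let $\ell$ be a non-decreasing affine function. If $v(\pi)\le\ell(c(\pi))$ for every deterministic $\pi$, then $V\le\ell$.*

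*Proof.* By Eq. 2, any policy with $c(\pi)\le b$ has $v(\pi)\le\mathbb E\,\ell(c(\pi_\omega))=\ell(c(\pi))\le\ell(b)$. ∎

### 3.3 STOCHASTIC POLICIES

Suppose an affine function $\ell$ agrees with a concave function $f$ at two points $x<y$. Then

$$\ell\le f\ \text{ on }[x,y],\qquad \ell\ge f\ \text{ outside }(x,y). \tag{3}$$

The first inequality is the definition of concavity. For the second, if $f(z)>\ell(z)$ at some $z>y$, then concavity on $[x,z]$ gives $f(y)>\ell(y)$, which is false. The case $z<x$ is symmetric.

**Theorem 2** ([5, Thms. 4 and 5]). *For any state $i$ and horizon $t$, the function $V=V^t(i,\cdot)$ is non-decreasing and concave. If $t$ is finite, $V$ is also piecewise linear, with finitely many pieces, and is eventually constant.*

*Proof.* A larger budget admits more policies, so $V$ is non-decreasing. Let $\pi,\pi'$ be feasible for budgets $b,b'$, and toss a coin to follow $\pi$ with probability $q$ and $\pi'$ otherwise. This policy is feasible for $qb+(1-q)b'$ and has value $qv(\pi)+(1-q)v(\pi')$. Taking suprema shows that $V$ is concave.

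Now let $t$ be finite, and let $0=x_0<\dots<x_n$ be the spends of the deterministic policies. By Eq. 2 no policy spends more than $x_n$, so $V$ is constant on $[x_n,\infty)$.

For $1\le k\le n$, let $\ell$ be the affine function that agrees with $V$ at $x_{k-1}$ and $x_k$. It is non-decreasing because $V$ is. Every deterministic $\pi$ has its spend outside $(x_{k-1},x_k)$, so by Eqs. 1 and 3,

$$v(\pi)\le V(c(\pi))\le\ell(c(\pi)).$$

Observation 1 gives $V\le\ell$. Since also $V\ge\ell$ on $[x_{k-1},x_k]$, we have $V=\ell$ there. ∎

This completes the proof of the structure theorem. The rest of the paper draws consequences from it, and confirms that Eq. 1 is the function computed in [5]. The horizon is finite unless stated otherwise.

**Optimal Policies.** Call $b$ a *corner* of $V$ if $b=0$ or the slope of $V$ drops at $b$.

**Proposition 3.** *For finite $t$ and any corner $b$, some deterministic policy has spend $b$ and value $V(b)$. At every budget, the supremum in Eq. 1 is attained by a lottery over at most two deterministic policies.*

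*Proof.* Take a line $\ell$ through $(b,V(b))$ whose slope lies strictly between the two slopes of $V$ at $b$. (If $b=0$, take any slope above the first.) Then $\ell$ is increasing, and is strictly above $V$ except at $b$.

If the first claim fails, every deterministic $\pi$ has $v(\pi)<\ell(c(\pi))$. There are finitely many such policies, so Observation 1 applies to $\ell-\varepsilon$ for some $\varepsilon>0$. This gives $V(b)\le V(b)-\varepsilon$, a contradiction.

Between consecutive corners, mix their two policies. Beyond the last corner, use its policy. ∎

**Computing Q-functions.** For $t\ge1$ and $b\ge c_i^a$, the Q-function divides the remaining budget among the next states:

$$Q^t(i,a,b)=\max\Big\{r_i^a+\gamma\sum_j p_{ij}^aV^{t-1}(j,b_j)\ :\ b_j\ge0,\ \ c_i^a+\delta\sum_j p_{ij}^ab_j\le b\Big\}. \tag{4}$$

We state the greedy rule of [5] in a form that also serves in Sec. 4.

**Definition 1.** Take finitely many non-decreasing, eventually constant PWLC functions $f_j$ on $[0,\infty)$, weights $w_j>0$, and an amount $y\ge0$. A *segment* of $f_j$ is an interval between consecutive corners. List all segments in non-increasing order of slope; those of each $f_j$ then appear from left to right. The *greedy allocation* starts with every $b_j=0$ and traverses the segments in this order, paying $w_j$ per unit increase of $b_j$. It stops when $y$ is used up or the list ends.

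Its optimality follows from the multiplier argument of Everett [8]; see also [10, 18].

**Proposition 4.** *The greedy allocation $(b_j^*)$ of Defn. 1 maximizes $\sum_j w_jf_j(b_j)$ subject to $b_j\ge0$ and $\sum_j w_jb_j\le y$.*

*Proof.* Let $\lambda$ be the slope of the first segment not fully traversed, or $0$ if there is none. Each $f_j$ has slope at least $\lambda$ to the left of $b_j^*$ and at most $\lambda$ to its right. Hence $f_j(b_j)-f_j(b_j^*)\le\lambda(b_j-b_j^*)$. For any feasible $(b_j)$, summing gives

$$\sum_j w_j\big(f_j(b_j)-f_j(b_j^*)\big)\le\lambda\Big(y-\sum_j w_jb_j^*\Big)=0,$$

since either $y$ is used up or $\lambda=0$. ∎

By Theorem 2, we may apply this to the reachable states $j$, with $f_j=V^{t-1}(j,\cdot)$, $w_j=p_{ij}^a$ and $y=(b-c_i^a)/\delta$. Let the $h$th listed segment belong to state $j(h)$ and have length $\Delta b(h)$ and rise $\Delta v(h)$. Then $Q^t(i,a,\cdot)$ linearly interpolates the points

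$$\Big(c_i^a,\ r_i^a+\gamma\sum_j p_{ij}^aV^{t-1}(j,0)\Big)+\sum_{h=1}^{m}p_{i,j(h)}^a\big(\delta\,\Delta b(h),\ \gamma\,\Delta v(h)\big),\qquad m=0,1,\dots, \tag{5}$$

and is constant after the last of them. This is [5, Thm. 3], with the starting point and the spend discount written explicitly.

**Computing Value Functions.** Let $Q_*$ collect the points of Eq. 5 over all actions. The dynamic program starts from $V^0(i,b)=u_i$. At each stage it returns the upper convex hull of $Q_*$, held constant from its highest point on. This backup is exact:

**Theorem 5.** *For finite $t\ge1$, $V^t(i,\cdot)$ is the least non-decreasing concave function on $[0,\infty)$ that lies on or above every point of $Q_*$.*

*Proof.* Any feasible choice in Eq. 4 can be carried out: take $a$, and on reaching $j$ follow an optimal policy for budget $b_j$. So $V\ge Q^t(i,a,\cdot)$, and by Theorem 2, $V$ is a function of the stated kind.

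Let $g$ be another. Being concave and non-decreasing, $g$ lies above each interpolant $Q^t(i,a,\cdot)$. At a corner $b$ of $V$, take the deterministic policy of Prop. 3. Its first action $a$ and the spends $b_j$ of its continuations are feasible in Eq. 4, and its continuation at $j$ earns at most $V^{t-1}(j,b_j)$. Hence $V(b)\le Q^t(i,a,b)\le g(b)$. Since $V$ is linear between corners and constant after the last, $V\le g$ everywhere. ∎

**Capped Budgets.** The model of [5] allows an optional bound $B_{\max}$. If it limits only the initial budget, it merely restricts the domain of $V$.

The structure theorem also holds if the bound limits every budget passed forward. In that case the VF is the best expected objective of Eq. 4 over lotteries on choices $(a,(b_j))$ with $b_j\le B_{\max}$, the constraint holding on average. Assume inductively that each $V^{t-1}(j,\cdot)$ is piecewise linear on $[0,B_{\max}]$. Round each $b_j$ at random to the ends of its linear piece, preserving its mean. This changes neither spend nor value, and leaves finitely many choices. The proof of Theorem 2 applies with these choices in the role of the deterministic policies.

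**Infinite Horizons.** When $t=\infty$ and $\delta=\gamma<1$, the same chord gives finitely many linear pieces, a fact that also follows from the linear program of [2]. For this extension only, we quote a standard result: in a finite discounted MDP, some stationary deterministic policy is optimal among all policies [16, Sec. 6.2].

Applied to rewards $r_i^a-\lambda c_i^a$, where $\lambda$ is the slope of $\ell$, this result gives Observation 1 with only the finitely many stationary deterministic policies in its hypothesis. Applied to rewards $c_i^a$, it shows that one of these policies has the largest spend. The proof of Theorem 2 then goes through with their spends as $x_0,\dots,x_n$.

## 4 BUDGET ALLOCATED ACROSS MDPS

We return to the joint MDP, with users in states $s[1],\dots,s[M]$. The *budget allocation problem (BAP)* of [5] is

$$\max\ \sum_{m\le M}V^t(s[m],b_m)\quad\text{subject to}\quad b_m\ge0,\ \ \sum_{m\le M}b_m\le B.$$

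An allocation defines a *committed* joint policy, which runs an optimal single-user policy for each $(s[m],b_m)$. Boutilier and Lu solve BAP through a knapsack relaxation [18]. They do not claim that the committed policy is optimal in the joint MDP. When the budget binds only in expectation it is, as one would expect from Lagrangian decompositions of weakly coupled problems [1].

**Corollary 6.** *For finite $t$, the greedy allocation with $f_m=V^t(s[m],\cdot)$, unit weights and $y=B$ solves BAP. Its committed policy is optimal among all joint policies with expected total spend at most $B$.*

*Proof.* The first claim is Prop. 4. By Prop. 3, the committed policy exists, is feasible, and earns the BAP optimum.

Now take any feasible joint policy and any user $m$. Combine the policy's seed with the random numbers driving all other users' transitions. This enlarged seed is independent of the randomness driving $m$'s transitions. Together with $m$'s states it determines, stage by stage, all other states and all actions.

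User $m$ is therefore controlled by a policy in the sense of Sec. 3.1, so its value $v_m$ and spend $b_m$ satisfy $v_m\le V^t(s[m],b_m)$. Since $\sum_m b_m\le B$, the total $\sum_m v_m$ is at most the BAP optimum. ∎

## 5 CONCLUDING REMARKS

We have derived the PWLC structure of finite-horizon BMDPs from a coin toss, an average over seeds, and a chord. The dynamic program and the greedy allocation of [5], which originally carried the structural argument, then follow from it in a few lines each.

The chord argument relies on the ordering of a single budget axis. It covers the one-dimensional model of [5], but for several resources the polytope arguments of Sec. 2.2 remain the natural tool.
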